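\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Ps}{\mathcal P}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}

\title{Consistency of Wasserstein Barycenters by Swapping and Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A common way to compute a Wasserstein barycenter is to fix $n$ points and optimize only their weights. Staib, Claici, Solomon and Jegelka justified this on Riemannian manifolds: if one input is absolutely continuous, the barycenter is unique, and restricting it to a good cover raises the objective by $O(\epsilon_n+n^{-1/d})$, where $\epsilon_n$ is the covering radius. Their proof rests on the Brenier--McCann theorem, on a regularity theorem for barycenters, and on a quantization estimate. We give a short proof that uses none of these. Uniqueness comes from swapping the destinations of two independent samples, together with the fact that a closed set with uncountably many disjoint translates has no volume. The error bound comes from rounding to the nearest support point, and takes the explicit form $4D\epsilon_n$ on a domain of diameter $D$.
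\end{abstract}

\section{Introduction}

Readings from several sensors, or posteriors fitted to several parts of a dataset, often have to be merged into one distribution. The \emph{Wasserstein barycenter}~\citep{AC} does so by minimizing the mean squared transport distance to the inputs. An algorithm can store only finitely many atoms, so two questions arise. Is there a single barycenter to aim for? How much is lost by fixing the atoms in advance?

The main theorem of \citet[Theorem~4.1]{SCSJ} answers both. Its proof imports three substantial results. \textbf{1.} The barycenter is unique~\citep{KP}, which depends on the theorem of \citet{Brenier} and \citet{McCann} on optimal maps. \textbf{2.} The barycenter is absolutely continuous~\citep{KP}. \textbf{3.} Absolutely continuous measures have good finite approximations~\citep{Kloeckner}. The last two can be avoided by a standard rounding argument. The real difficulty is in the first, and we prove it here from first principles.

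\paragraph{Contributions.}
\textbf{1.} We prove uniqueness with one coupling and one elementary lemma. The argument constructs no potential and no transport map. It needs no cyclical monotonicity, no theorem on almost-everywhere differentiability or density points, and no volume distortion estimate. \textbf{2.} We combine this with rounding to recover the whole theorem, with an explicit constant. \textbf{3.} We show by example that uniqueness can fail when shortest paths bend around an obstacle, so the usual convention on geodesics cannot be dropped.

\subsection{Related work}

\paragraph{Uniqueness and optimal maps.}
The standard proof of uniqueness has two layers. The upper layer averages two optimal plans and notes that the average must again lie on a graph~\citep[Theorem~3.1]{KP}. The lower layer proves that optimal plans lie on graphs, classically by building a potential and applying Rademacher's theorem~\citep{McCann}. We keep the idea of averaging, but build a swap into it, so that a single computation gives the only optimality condition we need.

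Several earlier proofs avoid differentiating a potential, and we borrow from them. \citet{CM} use the two-point monotonicity of optimal couplings in Hilbert space. The closest work is that of \citet{CDP}, who show directly that monotone plans for twisted costs lie on graphs, on manifolds too. Our Lemma~\ref{lem:agree} is a variant of their result, and the idea of testing monotonicity against one-sided derivatives of the cost is not new. Their theorem is finer: the source need only vanish on sets of $\sigma$-finite $(d-1)$-dimensional measure. We need only an exceptional set of volume zero, which translation invariance alone provides. \citet{Gigli} and \citet{CH} exploit disjointness of sets moved along geodesics, and must control how their volume changes. Moving sets by translation in a chart, as in Vitali's classical argument, removes that step.

\paragraph{Discretized barycenters.}
Rounding a measure to a net is folklore, and we claim no novelty for it. \citet{CDM}, for example, discretize the inputs on a net and bound the displacement of the barycenter under additional regularity assumptions. \citet{CCS} let the support points move.

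\section{Background}
\label{sec:background}

Let $(M,g)$ be a smooth connected Riemannian manifold of dimension $d$, possibly with boundary. Write $\rho$ for its distance and $c=\rho^2$ for the cost. Fix a compact set $K\subset M$ of diameter $D$. We adopt the convention that any two points of $K$ are joined in $M$ by a minimizing geodesic, meaning a shortest path that solves the geodesic equation. By the Hopf--Rinow theorem, this holds for \emph{every} compact $K$ when $M$ is complete and has no boundary. That includes $\reals^d$ with any complete metric, and the compact manifolds of \citet{KP}, whose uniqueness theorem \citet{SCSJ} invoke. Appendix~\ref{sec:obstacle} shows why a convention is needed.

A \emph{barycenter} of probability measures $\mu_1,\dots,\mu_J\in\Ps(K)$ is a minimizer over $\nu\in\Ps(K)$ of
\begin{equation}
F[\nu]=\frac1J\sum_{j=1}^J W_2^2(\mu_j,\nu),
\qquad
W_2^2(\mu,\nu)=\min_{X\sim\mu,\;Y\sim\nu}\E\,c(X,Y),
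\end{equation}
where the minimum is over couplings. Given $y_1,\dots,y_n\in K$, let $\nu_n^*=\sum_i w_i^*\delta_{y_i}$ be any minimizer of $F$ among probability measures on these points. All these minima exist for one reason: each minimizes a continuous cost over a weakly compact set of couplings, or of $J$-tuples of couplings with a common second marginal.

\citet{SCSJ} write the problem for $w^*$ in min--max form, using Kantorovich duality \citep[Theorem~5.10]{Villani}:
\[
W_2^2\Big(\mu,\sum_i w_i\delta_{y_i}\Big)
=\sup_{u\in\reals^n}\Big\{\langle w,u\rangle+\E_{X\sim\mu}\min_i\big(c(X,y_i)-u_i\big)\Big\}.
\]
This identity shows that their $w^*$ is the same as ours. It has no other role here.

Besides the fact that a geodesic is determined by its initial point and velocity, we use one piece of geometry, the first variation formula \citep[Chapter~9]{doCarmo}. Suppose $\sigma_t:[0,1]\to M$ is a smooth family of curves with a fixed final point, $\sigma_0$ is a geodesic with initial velocity $v$, and the initial point moves with velocity $e$ at $t=0$. The formula says that the energy $\int_0^1|\dot\sigma_t(s)|_g^2\,ds$ has derivative $-2g(v,e)$ at $t=0$.

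To apply it, let $\sigma_0$ be a minimizing geodesic from $x$ to $y$, with $x$ in an interior chart. Put $\sigma_t(s)=\sigma_0(s)+t\chi(s)e$, where $\chi$ is a smooth cutoff supported near $s=0$ with $\chi(0)=1$. The energy of $\sigma_t$ is at least the squared distance between its endpoints, with equality at $t=0$. Hence
\begin{equation}
\label{eq:variation}
c(x+te,y)\le c(x,y)-2t\,g_x(v,e)+o(|t|)\qquad\text{as } t\to0.
\end{equation}
This holds whether or not $y$ is in the cut locus of $x$.

\section{Consistency}

The error is measured by how well the support points cover $K$.

\begin{definition}[Covers and Covering Radius]
Points $y_1,\dots,y_n\in K$ form an \emph{$\epsilon$-cover} if every point of $K$ is within distance $\epsilon$ of one of them. We write $\epsilon_n(K)$ for the infimum of the $\epsilon>0$ that admit such a cover by at most $n$ points.
\end{definition}

We can now state the theorem of \citet{SCSJ}, with an explicit bound:

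\begin{theorem}
\label{thm:main}
Let $\mu_1,\dots,\mu_J\in\Ps(K)$, where $\mu_1$ gives no mass to sets of volume zero. Then there is exactly one barycenter $\nu^*$. For every $n$ and every $2\epsilon_n(K)$-cover $y_1,\dots,y_n$ of $K$,
\begin{equation}
\label{eq:rate}
F[\nu_n^*]-F[\nu^*]\le 4D\,\epsilon_n(K).
\end{equation}
In particular, the error is $O(\epsilon_n(K)+n^{-1/d})$.
\end{theorem}

\begin{remark}
For complete $M$ without boundary, uniqueness also holds if $\nu$ may range over all of $\Ps(M)$. Mass farther than $D$ from $K$ can be moved to a point of $K$ at strictly lower cost, so it suffices to apply the theorem to the closed $D$-neighborhood of $K$. For the error bound on $K$ itself the barycenter must lie in $K$, as in the original proof.
\end{remark}

\begin{corollary}[Convergence of the whole sequence]
In the setting of Theorem~\ref{thm:main}, $\nu_n^*\to\nu^*$ weakly.
\end{corollary}
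\begin{proof}
Given any subsequence, pass to a further one along which optimal couplings of $\mu_j$ and $\nu_n^*$ converge for all $j$. Since $\epsilon_n(K)\to0$, the limiting couplings have mean cost $F[\nu^*]$. Their common second marginal is thus a barycenter, and equals $\nu^*$.
\end{proof}

The proof of the theorem uses one lemma. It says that two assignments which cannot gain by trading destinations agree almost everywhere:

\begin{lemma}
\label{lem:agree}
Let $\Gamma,\Gamma'\subset K\times K$ be compact sets such that
\begin{equation}
\label{eq:noswap}
c(x,y)+c(x',y')\le c(x',y)+c(x,y')
\qquad\text{for all }(x,y)\in\Gamma,\ (x',y')\in\Gamma'.
\end{equation}
Then for all $x$ outside a Borel set of volume zero, $(x,y)\in\Gamma$ and $(x,y')\in\Gamma'$ imply $y=y'$.
\end{lemma}

\begin{proof}
The boundary of $M$ has volume zero, and countably many charts diffeomorphic to $\reals^d$ cover the interior. So we may let $x$ range over one such chart.

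Suppose $(x,y)\in\Gamma$ and $(x,y')\in\Gamma'$ with $y\ne y'$. Minimizing geodesics $[0,1]\to M$ from $x$ to $y$ and to $y'$ have different initial velocities $v$ and $v'$. Choose $e\in\mathbb Q^d$ and rationals $a,b$ with
$-2g_x(v,e)<a<b<-2g_x(v',e)$. By~\eqref{eq:variation}, there is a rational $r>0$ such that
\begin{equation}
\label{eq:split}
c(x+te,y)\le c(x,y)+at,\qquad c(x-te,y')\le c(x,y')-bt
\qquad\text{for all }t\in[0,r].
\end{equation}
Now fix $(e,a,b,r)$. Let $B$ be the set of $x\in\reals^d$ that satisfy~\eqref{eq:split} for some $y,y'$ with $(x,y)\in\Gamma$ and $(x,y')\in\Gamma'$. It is closed, because $\Gamma,\Gamma'$ are compact and $c$ is continuous. There are countably many such sets, so it is enough to show that $B$ is null.

Suppose that $x$ and $x'=x+te$ both lie in $B$, with $0<t\le r$. Add the first inequality of~\eqref{eq:split} at $x$ to the second at $x'$. For some $(x,y)\in\Gamma$ and $(x',y')\in\Gamma'$, this gives
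\[
c(x',y)+c(x,y')\le c(x,y)+c(x',y')-(b-a)t,
\]
contradicting~\eqref{eq:noswap}. Hence the uncountably many translates $B+te$, $t\in[0,r]$, are pairwise disjoint. They all have the same Lebesgue measure, which by $\sigma$-finiteness must be zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Swapping.} Let $\nu,\nu'$ be barycenters, and put $\bar\nu=(\nu+\nu')/2$. Draw $(X,Y)$ and $(X',Y')$ independently from optimal couplings of $\mu_1$ with $\nu$ and with $\nu'$. Trading destinations would save
\[
\Delta=c(X,Y)+c(X',Y')-c(X',Y)-c(X,Y').
\]
Make the trade when $\Delta>0$, and then select one of the two pairs by a fair coin. Given the draws, the selected source is a fair choice between $X$ and $X'$, and the selected destination is a fair choice between $Y$ and $Y'$. The selected pair therefore couples $\mu_1$ with $\bar\nu$, so
\[
W_2^2(\mu_1,\bar\nu)\le\tfrac12W_2^2(\mu_1,\nu)+\tfrac12W_2^2(\mu_1,\nu')-\tfrac12\E\max(\Delta,0).
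\]
For every other $\mu_j$, the coin alone gives this inequality without the last term. Averaging over $j$,
\[
F[\bar\nu]\le\min F-\tfrac1{2J}\E\max(\Delta,0).
\]
Thus $\Delta\le0$ almost surely. By independence and continuity, the supports $\Gamma,\Gamma'$ of the two couplings satisfy~\eqref{eq:noswap}.

Let $C\subset K$ be closed, and let $A$ be the compact set of $x$ with $(x,y)\in\Gamma$ for some $y\in C$. Since $X'\sim\mu_1$ almost surely avoids the null set of Lemma~\ref{lem:agree}, $X'\in A$ almost surely implies $Y'\in C$. Hence
\[
\nu(C)=\Pr(Y\in C)\le\Pr(X\in A)=\Pr(X'\in A)\le\Pr(Y'\in C)=\nu'(C).
\]
By symmetry, $\nu$ and $\nu'$ agree on closed sets, so $\nu=\nu'$.

\emph{Rounding.} Let $Q(y)$ be the support point nearest to $y$, with ties broken by index. For $x,y\in K$,
\[
c(x,Q(y))-c(x,y)=\big(\rho(x,Q(y))+\rho(x,y)\big)\big(\rho(x,Q(y))-\rho(x,y)\big)\le 2D\cdot2\epsilon_n(K).
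\]
If $(X,Y)$ couples $\mu_j$ and $\nu^*$ optimally, then $(X,Q(Y))$ couples $\mu_j$ with the image measure $Q_\#\nu^*$, which lives on $y_1,\dots,y_n$. Taking expectations and averaging over $j$ gives
\[
F[\nu_n^*]\le F[Q_\#\nu^*]\le F[\nu^*]+4D\,\epsilon_n(K).\qedhere
\]
\end{proof}

The two halves of the proof are independent. Absolute continuity is used once, to discard a null set, and the manifold structure is used only in Lemma~\ref{lem:agree}. The bound~\eqref{eq:rate} therefore holds for any barycenter of any inputs on any compact metric space. When $K$ has positive volume, $\epsilon_n(K)$ is at least a constant times $n^{-1/d}$, so dropping the second term makes the bound explicit without changing its order.

\section{Conclusion and Future Directions}

We have derived the uniqueness of the barycenter and its fixed-support error bound from two explicit couplings and the first variation formula. No structure theory of optimal maps or regularity theory of barycenters is needed.

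The swap also gives a quantitative statement: for any $\nu$ and $\nu'$, the midpoint convexity gap of $F$ is at least $\E\max(\Delta,0)/(2J)$. A lower bound on this quantity in terms of $W_2(\nu,\nu')$ would turn~\eqref{eq:rate} into a rate for $W_2(\nu_n^*,\nu^*)$. It would be interesting to know whether stability estimates like those of \citet{CDM} can be reached in this elementary way.

\appendix

\section{Domains with Obstacles}
\label{sec:obstacle}

\citet{SCSJ} describe their domain as a subset of $\reals^d$ carrying a Riemannian metric. One could try to measure distance by paths confined to a nonconvex $K$, so that shortest paths bend at the boundary and no longer solve the geodesic equation. The bound~\eqref{eq:rate} survives on any such compact metric space, but uniqueness is false, as the following example shows. The proof of Theorem~\ref{thm:main} does not use it.

Let $K=\{re^{i\theta}:0\le r\le3,\ 0\le\theta\le3\pi/2\}$, and let $\rho$ be the length of the shortest path inside $K$. Take $\mu_1$ uniform on the sector $\{r\le1,\ 0\le\theta\le\pi/4\}$, and $\mu_2$ uniform on the two points $z_1=3e^{5\pi i/4}$ and $z_2=3e^{3\pi i/2}$.

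Every path in $K$ from a nonzero point $x$ of the sector to $z_k$ meets the closed ray opposite to $x$, say at $p$. Its length is then at least $(|x|+|p|)+(3-|p|)$. The path through the origin attains this, so $\rho(x,z_k)=|x|+3$. Consequently all couplings $(X,Z)$ of $\mu_1$ and $\mu_2$ have the same cost $W^2:=W_2^2(\mu_1,\mu_2)$.

For any such coupling, the midpoint $Y=(3-|X|)Z/6$ has a law $\nu$ with $F[\nu]\le W^2/4$. The triangle inequality for $W_2$ gives $F\ge W^2/4$ everywhere, so $\nu$ is a barycenter. Send the half of $\mu_1$ with $|X|\le1/\sqrt2$ to $z_1$ and the rest to $z_2$, or do the reverse. These two couplings give different barycenters, although $\mu_1$ is absolutely continuous.

\end{document}
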